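\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}

\title{Beyond Random Rank: Risk-Averse Truthfulness and Strong Proportionality Force the Uniform Lottery on Every Convex Euclidean Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong Proportionality asks that two groups of agents at two locations share the cost of reaching a facility equally and without waste. Aziz, Lam, Suzuki and Walsh proved that, on the line, Random Rank is the only universally truthful and universally anonymous mechanism that meets this requirement in expectation. We show that its outcome is forced by much weaker axioms, and in every dimension. Call a mechanism \emph{risk-averse truthful} if no agent whose cost is a nondecreasing convex function of distance can lower its expected cost by lying. Our main theorem states that, on any convex subset of a Euclidean space, a mechanism is risk-averse truthful and Strong Proportional in expectation if and only if its output at every profile is distributed as the location of a uniformly random agent. No anonymity, efficiency or continuity is assumed. The theorem fails for concave costs and for the Manhattan distance. We also determine all universally truthful mechanisms that are Strong Proportional in expectation on separable uniquely geodesic spaces. Unless the space is an interval, Random Dictator is the only one, so universal anonymity cannot be added.
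\end{abstract}

\section{Introduction}

In the facility location problem, agents report points of a space, and a mechanism chooses one point at which to serve all of them. The space may be a street, a region of the plane, or the set of ways to divide a budget. Every agent would like the facility to be nearby. The designer would like honest reports, and would like each group to have an influence that reflects its size.

Aziz, Lam, Suzuki and Walsh~\cite{ALSW} expressed the last aim through \emph{Strong Proportionality}, which constrains only profiles with at most two distinct locations. On $[0,1]$ and on $\R$, they proved that exactly one mechanism is universally truthful, universally anonymous and Strong Proportional in expectation. This is Random Rank, which draws $k$ uniformly from $\{1,\dots,n\}$ and selects the $k$th largest report.

The two universal axioms are strong. They make the mechanism a mixture of deterministic anonymous strategyproof rules, and the proof in~\cite{ALSW} relies on the classification of such rules on the line. If truthfulness is required only for expected distance, uniqueness is lost, since Random Rank can be mixed with the average of the reports. The authors leave two directions open that concern us here: truthfulness in the sense of stochastic dominance, and domains of higher dimension.

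We settle both for the Euclidean distance, using an incentive axiom that is weaker than stochastic dominance. A designer seldom knows how an agent's discomfort grows with distance, but may reasonably believe that the tenth kilometre is at least as costly as the first. We therefore ask that honesty minimize expected cost whenever cost is a nondecreasing convex function of distance. This is a condition on output lotteries alone, and it supplies no decomposition into deterministic strategyproof rules.

\paragraph{Contributions}
Theorem~\ref{thm:main} shows that, on every convex subset of a Euclidean space, risk-averse truthfulness and Strong Proportionality in expectation characterize the uniform lottery over the agents' reports. Compared with the main theorem of~\cite{ALSW}, it removes anonymity, weakens truthfulness, and allows any dimension. It identifies the output lottery, which is all that these axioms can identify. Proposition~\ref{prop:tight} shows that several natural weakenings of its hypotheses are insufficient.

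Under universal truthfulness one can also ask which deterministic rules are being mixed. Theorem~\ref{thm:universal} answers this, without anonymity, for all separable uniquely geodesic spaces. These include tree networks and $\R^m$ with any strictly convex norm. As a consequence, the three axioms of~\cite{ALSW} are compatible on such a space exactly when it is an interval, where we recover Random Rank. Table~\ref{tab} compares the results. Proofs not given in the main text appear in the appendix.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{lllll}
\toprule
\textbf{Result}&\textbf{Domain}&\textbf{Truthfulness}&\textbf{Anonymity}&\textbf{Conclusion}\\
\midrule
\cite{ALSW}&$[0,1]$ or $\R$&universal&universal&Random Rank\\
Theorem~\ref{thm:main}&convex Euclidean&risk-averse&none&uniform lottery\\
Theorem~\ref{thm:universal}(a)&interval&universal&none&certain max--min mixtures\\
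Theorem~\ref{thm:universal}(b)&not an interval$^*$&universal&none&Random Dictator\\
\bottomrule
\end{tabular}
\caption{Characterizations under Strong Proportionality in expectation. $^*$The space is assumed to be separable and uniquely geodesic.}\label{tab}
\end{table}

\section{Related Work}

\paragraph{Randomized social choice.}
Gibbard~\cite{Gib} initiated the characterization of random dictatorships through stochastic dominance. After~\cite{ALSW}, the results closest to ours are two descendants of his theorem. Ehlers, Peters and Storcken~\cite{EPS} describe the strategyproof probabilistic rules on the line when \emph{all} single-peaked preferences are admissible; see also~\cite{PRSS}. Under that stronger incentive requirement, the one-dimensional conclusion of Theorem~\ref{thm:main} can be derived from their description. Dutta, Peters and Sen~\cite{DPS} show that, in higher dimension, strategyproofness and unanimity force a random dictatorship when all strictly convex continuous single-peaked preferences are admissible. Their conclusion is false for distance preferences, as the coordinate-wise median shows, so their theorem does not apply here. Auricchio et al.~\cite{ARWZ} single out Random Dictator by anonymity, strategyproofness and finite distortion in a model with finitely many candidates.

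\paragraph{Facility location and fairness.}
Deterministic strategyproof rules are well understood on the line~\cite{Mou,BJ,MM} and on networks~\cite{SV}. In Euclidean space, Jia~\cite{Jia} recently classified those that are anonymous, unanimous, translation-equivariant and of bounded individual influence. Barak~\cite{Bar} studies the approximation ratios of randomized Euclidean mechanisms, including those that must select a report. Proportionality was introduced for budget aggregation by Freeman et al.~\cite{FPPV} and developed for deterministic facility location by Aziz et al.~\cite{ALLW}. Mixtures of the average with a random report are studied in~\cite{FW,ALSW}.

\paragraph{Attitudes to risk.}
Lederer~\cite{Led} studies strategyproofness for restricted sets of utility functions in voting. Dughmi and Peres~\cite{DP} treat risk-averse agents when payments are available, and Fotakis and Tzamos~\cite{FT} consider facility location with concave costs. Chen and Wang~\cite{CW} study truthful compromise and insurance on a sphere, a domain that our theorems do not cover. Our proof uses three familiar tools: the comparison of risks by integrated tails~\cite{RS}, the envelope theorem~\cite{MS}, and the fact that quadratic costs depend on only two moments, which is exploited in~\cite{KM}. The device of moving two reports toward each other, used in Claim~\ref{cl:global}, also appears in Jia's proof of continuity for deterministic rules~\cite{Jia}.

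\section{Preliminaries}

The agents are $N=\{1,\dots,n\}$, where $n\ge2$. They are located in a separable metric space $(X,d)$ with at least two points. We call $X$ a \emph{convex Euclidean domain} if it is a convex subset of some $\R^m$ and $d(a,b)=|a-b|$ is the Euclidean distance. It need not be closed or bounded.

More generally, $X$ is \emph{uniquely geodesic} if any two points $a,b$ are the ends of exactly one isometrically embedded segment $[a,b]$. In that case, $z\in[a,b]$ if and only if $d(a,z)+d(z,b)=d(a,b)$. We write $B(z,r)$ for a closed ball, $\delta_z$ for a point mass, and $t_+=\max(t,0)$.

A \emph{deterministic mechanism} is a map $F:X^n\to X$. It is \emph{anonymous} if it is invariant under permutations of the reports. It is \emph{strategyproof} if $d(x_i,F(x))\le d(x_i,F(x_i',x_{-i}))$ for all $x$, $i$ and $x_i'$.

A \emph{(randomized) mechanism} $f$ is a family $(f_\omega)$ of deterministic mechanisms indexed by a probability space, such that $\omega\mapsto f_\omega(x)$ is Borel measurable for each $x$. We assume no regularity in $x$. The mechanism is \emph{universally truthful} if almost every $f_\omega$ is strategyproof, and \emph{universally anonymous} if almost every $f_\omega$ is anonymous. Throughout,
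\[
\mu_x:=\text{the law of }f(x),\qquad \nu_x:=\frac1n\sum_{i\in N}\delta_{x_i}.
\]
We call $\nu_x$ the \emph{uniform lottery}. It is the output law of \emph{Random Dictator}, which selects the report of a uniformly random agent. On an interval it is also the output law of Random Rank.

\begin{definition}[Truthfulness for a cost function]
Let $h:[0,\infty)\to[0,\infty)$ be nondecreasing. A mechanism $f$ is \emph{truthful for $h$} if, for all $x$, $i$ and $x_i'$,
\[
\E\big[h(d(x_i,f(x)))\big]\le\E\big[h(d(x_i,f(x_i',x_{-i})))\big],
\]
where infinite values are allowed.
\end{definition}

Three choices of cost functions give three axioms.
\begin{itemize}
\item $f$ is \emph{stochastic-dominance (SD) truthful} if it is truthful for every nondecreasing $h$.
\item $f$ is \emph{risk-averse truthful} if it is truthful for every nondecreasing convex $h$.
\item $f$ is \emph{strategyproof in expectation} if it is truthful for $h(t)=t$.
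\end{itemize}
Universal truthfulness implies the first axiom, and each axiom implies the next.

\begin{remark}
Risk-averse truthfulness is strictly weaker than SD truthfulness. On $[-2,2]$, choose uniformly from $\{-1,2\}$ if $x_1\ge0$, and from $\{1,-2\}$ otherwise. If agent $1$ is at $z\ge0$, honesty gives the distances $z+1$ and $2-z$, while a negative report gives $z+2$ and $|z-1|$. The second pair has the larger maximum and at least as large a sum, so no nondecreasing convex cost favours it. The case $z<0$ is symmetric. However, at $z=1$ only a lie can produce distance $0$.
\end{remark}

\begin{remark}\label{rem:block}
If $f$ is truthful for $h$, then agents who share a location cannot lower their expected cost by misreporting together. To see this, change their reports one at a time. This is the partial group strategyproofness argument of Lu et al.~\cite{LSWZ}.
\end{remark}

\section{Proportional Fairness for Two Groups}

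The fairness axiom of~\cite{ALSW} makes sense in any metric space.

\begin{definition}[Strong Proportionality in expectation]
A mechanism $f$ is \emph{Strong Proportional in expectation} if, whenever $a\ne b$, a nonempty set $S\subseteq N$ reports $a$, and all other agents report $b$, the resulting profile $x$ satisfies
\[
\E[d(a,f(x))]\le\frac{n-|S|}{n}\,d(a,b).
\]
\end{definition}

On its own, the axiom permits a compromise between the two groups. Truthfulness for one convex cost already excludes this.

\begin{proposition}\label{prop:two}
Let $X$ be uniquely geodesic. If $f$ is truthful for $h(t)=t^2$ and Strong Proportional in expectation, then $\mu_x=\nu_x$ at every profile with at most two distinct locations.
\end{proposition}

\begin{proof}
For one location, take $S=N$ in the definition. Now let $S$ be at $a$ and $N\setminus S$ at $b$, with $w=|S|/n\in(0,1)$. Let $\gamma:[0,L]\to X$ be the segment from $b$ to $a$, parametrized by length. Let $Y_t$ be the facility when $S$ reports $\gamma(t)$ and the others report $b$. Then
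\[
\E[d(b,Y_t)]\le wt,\qquad \E[d(\gamma(t),Y_t)]\le(1-w)t.
\]
By the triangle inequality, both bounds are tight and $Y_t\in[b,\gamma(t)]$ almost surely. So $Y_t=\gamma(D_t)$, where $0\le D_t\le t$ and $\E[D_t]=wt$.

For $s<t$, Remark~\ref{rem:block} gives $\E[(D_s-s)^2]\le\E[(D_t-s)^2]$, that is,
\[
\E[D_t^2]-\E[D_s^2]\ge2ws(t-s).
\]
Summing over increasingly fine partitions of $[0,L]$ yields $\E[D_L^2]\ge wL^2=L\,\E[D_L]$. Hence $D_L(L-D_L)=0$ almost surely, and $\Pr[D_L=L]=w$.
\end{proof}

\section{Characterization of Risk-Averse Truthfulness and Strong Proportionality}

We now show that incentives carry the conclusion of Proposition~\ref{prop:two} to all profiles.

\begin{theorem}\label{thm:main}
Let $X$ be a convex Euclidean domain. A mechanism is risk-averse truthful and Strong Proportional in expectation if and only if $\mu_x=\nu_x$ for every $x\in X^n$. The same equivalence holds with SD truthfulness in place of risk-averse truthfulness.
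\end{theorem}

The proof is by induction on the number of distinct locations. A group that is indifferent to short distances can join its nearest neighbour at no loss. At a generic interior profile, this determines the whole lottery except for the share of at most one group, which we call a hub. Quadratic costs then determine the hub's share. A last step handles ties and the boundary of $X$.

\begin{proof}
$(\impliedby)$ Under the uniform lottery, a report $x_i'$ raises agent $i$'s expected cost by $\frac1n\big(h(d(x_i,x_i'))-h(0)\big)\ge0$. So the mechanism is SD truthful, and hence risk-averse truthful. Strong Proportionality holds with equality.

$(\implies)$ It suffices to treat risk-averse truthfulness. Replacing $\R^m$ by the affine hull of $X$, we may assume that the interior $X^\circ$ is nonempty. It is then convex and dense in $X$.

Proposition~\ref{prop:two} covers profiles with at most two locations. Let $3\le k\le n$, and assume the result for fewer than $k$ locations. Fix a partition of $N$ into $k$ nonempty \emph{blocks}, and let $w_i$ be the fraction of the agents in block $i$. From now on, a profile $x\in X^k$ lists one location for each block. By Remark~\ref{rem:block}, blocks obey the same incentive constraints as single agents.

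Call $x$ \emph{proper} if its $k$ locations are distinct, and \emph{interior} if they all lie in $X^\circ$. The induction hypothesis says that $\mu_x=\nu_x$ whenever $x$ is not proper. For proper $x$, let $\rho_i=\min_{j\ne i}|x_i-x_j|$.

\medskip\noindent\textbf{The incentive constraints.}
By joining another block, block $1$ obtains a lottery supported on $\{x_1,\dots,x_k\}$. Truthfulness for $h(t)=(t-\diam x)_+$ therefore shows that $\mu_x$ is supported on $B(x_1,\diam x)$. So we may define, for $z\in\R^m$ and $r\ge0$,
\begin{align*}
H_x(z,r)&=\int(|y-z|-r)_+\,d(\mu_x-\nu_x)(y),\\
Q_x(z)&=\int|y-z|^2\,d(\mu_x-\nu_x)(y)=2\int_0^\infty H_x(z,r)\,dr.
\end{align*}
The two measures have equal mass, so $Q_x$ is \emph{affine}. Its gradient $g_x=-2\int y\,d(\mu_x-\nu_x)$ has norm at most $4\diam x$.

The right derivative of $H_x(z,\cdot)$ at $r$ is $-(\mu_x-\nu_x)\{y:|y-z|>r\}$. Thus, if $H_x(z,r)=0$ for all $r\ge\rho$, then the distributions of the distance from $z$ under $\mu_x$ and $\nu_x$ agree on $(\rho,\infty)$.

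If $x$ and $x'$ differ only in block $i$, then truthfulness for $(t-r)_+$ and for $t^2$ gives
\begin{align}
H_x(x_i,r)&\le H_{x'}(x_i,r)+w_i(|x_i-x_i'|-r)_+,\label{eq:H}\\
Q_x(x_i)&\le Q_{x'}(x_i)+w_i|x_i-x_i'|^2.\label{eq:Q}
\end{align}
Each $H_x(\cdot,r)$ is $2$-Lipschitz, and $g_x$ is locally bounded. Using these inequalities in both directions, we see that $H_x(x_i,r)$ and $Q_x(x_i)$ are continuous in $x_i$ when $x_{-i}$ is fixed. We call this \emph{own-report continuity}.

Suppose next that one block moves along a segment $p(t)=p(0)+te$ in $X$, with $|e|=1$, while the others stay fixed. Write $x(t)$ for the resulting profile, and put
\[
v(t)=Q_{x(t)}(p(t)),\qquad c(t)=\langle g_{x(t)},e\rangle.
\]
By \eqref{eq:Q}, $v(t')\le v(t)+c(t)(t'-t)+(t'-t)^2$ for all $t,t'$. Since $c$ is bounded, $v$ is Lipschitz, and $v'(t)=c(t)$ at every interior point of differentiability. Consequently
\begin{equation}\label{eq:env}
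v(t_2)-v(t_1)=\int_{t_1}^{t_2}c(t)\,dt.
\end{equation}

\begin{claim}\label{cl:out}
If $x$ is proper and $x_i\in X^\circ$, then $\mu_x$ and $\nu_x$ agree outside $B(x_i,\rho_i)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:out}]
Choose $j$ with $|x_i-x_j|=\rho_i$. Suppose that $z\in X$ and that $B(z,r)$ contains $x_i$ and $x_j$. Obtain $x'$ from $x$ by moving block $i$ to $z$, and $x''$ from $x'$ by moving block $j$ to $z$. Since $x''$ is not proper, two applications of \eqref{eq:H} give
\begin{equation}\label{eq:ball}
0=H_{x''}(z,r)\le H_{x'}(z,r)\le H_x(z,r).
\end{equation}
On the other hand, block $i$ can report $x_j$, so \eqref{eq:H} gives $H_x(x_i,r)\le0$ for $r\ge\rho_i$. Hence $H_x(x_i,r)=0$ for all $r\ge\rho_i$.

Let $\alpha$ and $\beta$ be the restrictions of $\mu_x$ and $\nu_x$ to the complement of $B(x_i,\rho_i)$. The distance from $x_i$ has the same distribution under both. In particular, they have the same mass and the same second moment about $x_i$. Since $\beta$ has finite support, both vanish on $B(x_i,\rho_i+2\varepsilon)$ for some $\varepsilon>0$.

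Shrink $\varepsilon$ so that the open ball $U$ of radius $\varepsilon$ about $x_i$ lies in $X$, and put $r_0=\rho_i+\varepsilon$. For $z\in U$,
\[
B(x_i,\rho_i)\subseteq B(z,r_0)\subseteq B(x_i,\rho_i+2\varepsilon).
\]
So for $r\ge r_0$ we have $\int(|y-z|-r)_+\,d(\alpha-\beta)=H_x(z,r)\ge0$ by \eqref{eq:ball}. Lemma~\ref{lem:rigid}, proved below, gives $\alpha=\beta$.
\end{proof}

Call block $i$ a \emph{hub} of a proper profile if it is a nearest neighbour of every other block, that is, if $|x_i-x_j|=\rho_j$ for all $j\ne i$. Call a profile \emph{generic} if it is proper and has at most one hub.

Two hubs are equidistant from every third block, and a third block exists because $k\ge3$. Therefore, if the locations in $x_{-i}$ are distinct, then $(z,x_{-i})$ is generic for all $z\in X$ outside a finite union of points, spheres and hyperplanes. In particular,
\begin{equation}\label{eq:dense}
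\{z\in X^\circ:(z,x_{-i})\text{ is generic}\}\text{ is dense in }X.
\end{equation}

\begin{claim}\label{cl:hub}
Let $x$ be proper and interior.
\begin{enumerate}
\item[(a)] If block $j$ is not a hub, then $Q_x(x_j)\le0$.
\item[(b)] If there is no hub, or if $i$ is the only hub and $Q_x(x_i)\le0$, then $\mu_x=\nu_x$.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:hub}]
By Claim~\ref{cl:out}, the two measures agree outside $K=\bigcap_jB(x_j,\rho_j)$. They therefore give $K$ the same mass. The blocks located in $K$ are exactly the hubs.

If $j$ is not a hub, then all of $K$ is within distance $\rho_j$ of $x_j$, and every hub is at distance exactly $\rho_j$. This proves (a). If there is no hub, then $\mu_x(K)=\nu_x(K)=0$. If $i$ is the only hub, then $Q_x(x_i)=\int_K|y-x_i|^2\,d\mu_x$. This is nonpositive only if all the mass of $\mu_x$ in $K$ lies at $x_i$, which proves (b).
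\end{proof}

We first deal with the hub when two blocks are close together compared with their distance from the boundary. The distance to the empty set is taken to be infinite.

\begin{claim}\label{cl:local}
Let $x$ be interior, and suppose that $3|x_a-x_b|<\dist(x_a,\R^m\setminus X^\circ)$ for two distinct blocks $a,b$. Then $Q_x$ vanishes at each of $x_1,\dots,x_k$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:local}]
We may assume that $x$ is proper. The hypothesis is an open condition. By \eqref{eq:dense} and own-report continuity, it is therefore enough to prove $\mu_x=\nu_x$ when $x$ is also generic.

Suppose this fails. By Claim~\ref{cl:hub}(b), there is a hub $i$ with $Q_x(x_i)>0$. The hub is within distance $|x_a-x_b|$ of both $x_a$ and $x_b$. Hence $\rho_i\le|x_a-x_b|$ and $B(x_i,2\rho_i)\subseteq X^\circ$.

Choose $j$ with $|x_i-x_j|=\rho_i$, and let $l$ be a third block. Move block $i$ directly away from $x_l$, along
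\[
p(t)=x_i+te,\qquad e=\frac{x_i-x_l}{|x_i-x_l|},\qquad 0\le t\le2\rho_i.
\]
Here $\rho_i$ keeps its value at $x$. Every $x(t)$ is interior. If $v(t)>0$, then $x(t)$ is proper, and $i$ is a hub of $x(t)$ by Claim~\ref{cl:hub}(a). At the end of the move,
\[
|p(2\rho_i)-x_l|=|x_i-x_l|+2\rho_i>|x_j-x_l|,
\]
so $i$ is not a nearest neighbour of $l$, and $v(2\rho_i)\le0$. As $v(0)>0$, the function $v$ has a first zero $t^*>0$.

For $0<t<t^*$ we have
\[
|p(t)-x_j|\le t+\rho_i\le t+|x_i-x_l|=|p(t)-x_l|.
\]
Equality throughout would give $x_i-x_j=\rho_ie=x_i-x_l$, which is impossible. So $l$ is not a nearest neighbour of $i$ in $x(t)$, and $l$ is not a hub. By Claim~\ref{cl:hub}(a),
\[
Q_{x(t)}(x_l)\le0<v(t)=Q_{x(t)}(p(t)).
\]
Since $p(t)-x_l$ is a positive multiple of $e$, this means $c(t)>0$. Now \eqref{eq:env} gives $v(t^*)\ge v(0)>0$, a contradiction.
\end{proof}

\begin{claim}\label{cl:global}
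If $x$ is generic and interior, then $\mu_x=\nu_x$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:global}]
By Claim~\ref{cl:hub}(b), it suffices to show that $Q_x(x_i)=0$ for each $i$. Choose $j\ne i$, and let $p(t)=x_j+te$, $0\le t\le L$, be the segment from $x_j$ to $x_i$. For $0\le s\le t\le L$, let $x(s,t)$ be the profile obtained by placing block $j$ at $p(s)$ and block $i$ at $p(t)$. The function $c(s,t)=\langle g_{x(s,t)},e\rangle$ is bounded.

When the two blocks coincide, $Q$ vanishes identically. Applying \eqref{eq:env} to each block in turn gives
\begin{equation}\label{eq:pair}
Q_{x(s,t)}(p(t))=\int_s^tc(s,\tau)\,d\tau,\qquad
Q_{x(s,t)}(p(s))=-\int_s^tc(\tau,t)\,d\tau.
\end{equation}
Subtracting, and using that $Q_{x(s,t)}$ is affine, we obtain
\begin{equation}\label{eq:volterra}
(t-s)\,c(s,t)=\int_s^tc(s,\tau)\,d\tau+\int_s^tc(\tau,t)\,d\tau.
\end{equation}

The segment is a compact subset of $X^\circ$. By Claim~\ref{cl:local}, there is $\eta>0$ such that $c(s,t)=0$ whenever $t-s\le\eta$. Suppose that $c(s,t)=0$ whenever $t-s\le\ell$, where $\ell\ge\eta$, and let
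\[
M=\sup\{|c(s,t)|:t-s\le\ell+\eta/4\}.
\]
If $\ell<t-s\le\ell+\eta/4$, then each integrand in \eqref{eq:volterra} is bounded in absolute value by $M$ and vanishes outside an interval of length $\eta/4$. Hence $|c(s,t)|\le M/2$. It follows that $M=0$. After finitely many such steps we get $c\equiv0$, and \eqref{eq:pair} gives $Q_x(x_i)=0$.
\end{proof}

\noindent\textbf{Ties and boundary locations.}
Let $J(x)=\{i:x_i\notin X^\circ\}$. We prove $\mu_x=\nu_x$ for all $x\in X^k$ by a second induction, on $|J(x)|$. We may assume that $x$ is proper. Choose any $i\in J(x)$, or any block $i$ if $J(x)$ is empty.

Let $x'$ be any profile with $J(x')=J(x)$. Then $\mu$ and $\nu$ agree at $(z,x'_{-i})$ for a dense set of $z\in X$. If $J(x)\ne\emptyset$, this holds for all $z\in X^\circ$ by the second induction. If $J(x)=\emptyset$, it follows from \eqref{eq:dense} and Claim~\ref{cl:global}, or from the first induction when $x'_{-i}$ has a repeated location. Own-report continuity now gives
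\begin{equation}\label{eq:own}
H_{(z,x'_{-i})}(z,r)=0\quad\text{and}\quad Q_{(z,x'_{-i})}(z)=0
\qquad\text{for all }z\in X,\ r\ge0.
\end{equation}
In particular, the distance from $x_i$ has the same law under $\mu_x$ and $\nu_x$, so $\mu_x(\{x_i\})=w_i$. If $|J(x)|=k$, this applies to every block, and we are done. Otherwise, choose $j\ne i$ with $x_j\in X^\circ$. We show that $Q_x\equiv0$.

First, \eqref{eq:Q} and \eqref{eq:own} give $Q_x(z)\ge-w_i|z-x_i|^2$ for all $z\in X$. Apply this at $x_i+\theta(z-x_i)$, divide by $\theta$, and let $\theta\downarrow0$. Since $Q_x$ is affine and $Q_x(x_i)=0$, we find that $Q_x\ge0$ on $X$.

Second, move block $j$ along the segment $p(t)=x_i+te$, $0\le t\le L$, from $x_i$ to $x_j$. For $t>0$ we have $p(t)\in X^\circ$, so \eqref{eq:own} gives $Q_{x(t)}(x_i)=0$. Therefore $v(t)=t\,c(t)$. Since $v$ is Lipschitz and $v'=c$ almost everywhere, $v(t)/t$ is constant on $(0,L]$. Block $j$ can report $x_i$, so \eqref{eq:Q} gives $v(t)\le w_jt^2$. The constant is thus nonpositive, and $Q_x(x_j)=v(L)\le0$.

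The affine function $Q_x$ is nonnegative on $X$ and vanishes at the interior point $x_j$. Hence $Q_x\equiv0$.

Finally, put $\alpha=\mu_x-w_i\delta_{x_i}$ and $\beta=\nu_x-w_i\delta_{x_i}$. These are nonnegative measures of equal mass, and both vanish on the open ball of radius $\rho_i$ about $x_i$. Let $r_0=\rho_i/3$ and $U=\{z\in X^\circ:|z-x_i|<r_0\}$. For $z\in U$ and $r\ge r_0$, \eqref{eq:H} and \eqref{eq:own} give $H_x(z,r)\ge0$. By Lemma~\ref{lem:rigid}, $\alpha=\beta$. This completes both inductions.
\end{proof}

It remains to prove the lemma used twice above. It concerns measures only.

\begin{lemma}\label{lem:rigid}
Let $\alpha,\beta$ be finite Borel measures of equal mass on $\R^m$, where $\alpha$ has bounded support and $\beta$ has finite support. Let $U$ be a nonempty open set and let $r_0\ge0$. Suppose that, for every $z\in U$, both measures vanish on $B(z,r_0)$ and
\[
\int(|y-z|-r)_+\,d(\alpha-\beta)(y)\ge0\qquad\text{for all }r\ge r_0.
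\]
If $\int|y-z_0|^2\,d(\alpha-\beta)(y)=0$ for some $z_0\in U$, then $\alpha=\beta$.
\end{lemma}

\begin{proof}
Denote the displayed integral by $G(z,r)$, and let $z\in U$. Lowering $r$ below $r_0$ adds a constant to the integrand almost everywhere for both measures. Their masses are equal, so $G(z,r)\ge0$ for all $r\ge0$.

The function $z\mapsto\int|y-z|^2\,d(\alpha-\beta)=2\int_0^\infty G(z,r)\,dr$ is affine, nonnegative on $U$, and zero at $z_0$. It therefore vanishes identically. By continuity in $r$, we get $G(z,r)=0$ for all $z\in U$ and $r\ge0$. Taking right derivatives in $r$ shows that the distance from any $z\in U$ has the same distribution under $\alpha$ and $\beta$.

Let $P$ be the support of $\beta$, and let $y\notin P$. Finitely many hyperplanes cannot cover $U$, so some $z\in U$ has $|y-z|\ne|p-z|$ for all $p\in P$. A neighbourhood of $y$ then has $\alpha$-measure zero. Hence $\alpha$ is supported on $P$. Choosing $z\in U$ whose distances to the points of $P$ are distinct shows that $\alpha(\{p\})=\beta(\{p\})$ for every $p\in P$.
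\end{proof}

We next consider weaker hypotheses. The Random Phantom mechanism of~\cite{ALSW} shows that it is not enough to impose fairness only on profiles in $\{0,1\}^n$ when $X=[0,1]$. The following proposition addresses the cost functions and the distance.

\begin{proposition}\label{prop:tight}
In each of the following settings, some mechanism has the stated properties and is Strong Proportional in expectation, but does not always output the uniform lottery.
\begin{enumerate}
\item[(a)] $X$ is any convex Euclidean domain and $C\ge1$ is fixed. The mechanism is truthful for every nondecreasing concave $h$, and for every $h$ with $t-s\le h(t)-h(s)\le C(t-s)$ for all $s<t$.
\item[(b)] $X=\R$ and $n\ge3$. The mechanism is truthful for $h(t)=t^2$.
\item[(c)] $X=[0,1]^2$ with the Manhattan distance. The mechanism is universally truthful and universally anonymous.
\end{enumerate}
\end{proposition}

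Theorem~\ref{thm:main} also limits the ex-post improvements sought in~\cite{ALSW}. On a convex Euclidean domain, suppose that a mechanism is Strong Proportional in expectation and, at some profile, has a positive probability of choosing an unreported point. Then some risk-averse agent can manipulate it.

\section{Universal Truthfulness Beyond the Line}

Random Rank and Random Dictator produce the same lotteries from different deterministic rules. Under universal truthfulness we can describe all the mixtures that are Strong Proportional in expectation, and we can do so on a larger class of spaces. On intervals the description uses the following special case of Moulin's rules~\cite{Mou}.

\begin{definition}[Max--min rule]
Let $\W$ be a family of subsets of $N$ that is closed under taking supersets, with $N\in\W$ and $\emptyset\notin\W$. On an interval, the \emph{max--min rule} of $\W$ is $x\mapsto\max_{S\in\W}\min_{i\in S}x_i$.
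\end{definition}

\begin{theorem}\label{thm:universal}
Let $X$ be separable and uniquely geodesic.
\begin{enumerate}
\item[(a)] Suppose that $X$ is an interval of $\R$. A mechanism is universally truthful and Strong Proportional in expectation if and only if almost every $f_\omega$ is the max--min rule of a family $\W_\omega$, and $\Pr[S\in\W_\omega]=|S|/n$ for every $S\subseteq N$.
\item[(b)] Suppose that $X$ is not isometric to an interval. A mechanism is universally truthful and Strong Proportional in expectation if and only if it is Random Dictator. That is, for each agent $i$, the map $f_\omega$ equals $x\mapsto x_i$ with probability $1/n$.
\end{enumerate}
\end{theorem}

Part (a) is close to the known descriptions of rules on the line~\cite{MM,EPS,PRSS}, and we include it to complete the picture. Together, the two parts show where the characterization of~\cite{ALSW} can hold.

\begin{corollary}
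A separable uniquely geodesic space admits a mechanism that is universally anonymous, universally truthful and Strong Proportional in expectation if and only if it is isometric to an interval. In that case the mechanism is Random Rank.
\end{corollary}

\begin{proof}
Dictatorships are not anonymous, so Theorem~\ref{thm:universal}(b) excludes all other spaces. A max--min rule is anonymous exactly when $\W=\{S:|S|\ge\kappa\}$ for some $\kappa\in\{1,\dots,n\}$, and it then selects the $\kappa$th largest report. The condition in Theorem~\ref{thm:universal}(a) becomes $\Pr[\kappa\le s]=s/n$ for all $s$, which says that $\kappa$ is uniform.
\end{proof}

\section{Conclusion and Future Directions}

On convex Euclidean domains, fairness between two groups determines the lottery at every profile, provided that risk-averse agents have no reason to lie. Universal truthfulness and universal anonymity serve only to select an implementation of this lottery, and they can hold together only in dimension one.

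Several questions remain. Our proof uses the costs $(t-r)_+$ for all $r\ge0$, and we do not know whether the radii $r\in[0,\varepsilon]$ suffice. We also do not know whether Theorem~\ref{thm:main} extends to tree networks or to all strictly convex norms, where our result needs universal truthfulness. Finally, it remains open to describe all mechanisms that are strategyproof in expectation and Strong Proportional in expectation.

\appendix

\section{Proof of Proposition~\ref{prop:tight}}

\begin{proof}
(a) As in~\cite{FW,ALSW}, output the average of the reports with probability $p>0$, and a uniformly random report otherwise. Both components are Strong Proportional in expectation, and the mixture differs from $\nu_x$ at profiles with two locations.

We may assume $h(0)=0$. A misreport by distance $s$ adds $(1-p)h(s)/n$ to the agent's cost through the random report, and moves the average by $s/n$. If $h$ is concave, then it is subadditive, so the gain through the average is at most $p\,h(s/n)\le p\,h(s)$. If $h$ satisfies the slope bounds, then this gain is at most $pCs/n\le pC\,h(s)/n$. Thus $p=1/(1+\max\{n,C\})$ works in both cases.

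(b) At profiles with at most two locations, use $\nu_x$. At all other profiles, choose uniformly between $\bar x-\sigma$ and $\bar x+\sigma$, where $\bar x$ and $\sigma^2$ are the mean and variance of $\nu_x$. Every expected squared distance is the same as under the uniform lottery.

(c) Run Random Rank independently in the two coordinates. Every realization is anonymous. The Manhattan distance is a sum over coordinates, so universal truthfulness and Strong Proportionality in expectation are inherited from the line. If the agents are split between $(0,0)$ and $(1,1)$, then the unreported point $(0,1)$ has positive probability.
\end{proof}

\section{Proof of Theorem~\ref{thm:universal}}

\begin{proof}
$(\impliedby)$ Random Dictator clearly has both properties. As a function of one report, a max--min rule is the projection onto an interval, so it is strategyproof. If $S$ reports $a$ and the others report $b<a$, the rule selects $a$ when $S\in\W$ and $b$ otherwise. The condition $\Pr[S\in\W_\omega]=|S|/n$ therefore gives Strong Proportionality in expectation.

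$(\implies)$ Fix a countable dense set $D\subseteq X$. By Proposition~\ref{prop:two}, after discarding one null set we may assume that every $f_\omega$ is strategyproof and selects a reported point at every profile in $D^n$ with at most two locations. Fix a realization $F=f_\omega$.

Write $F_S(a,b)$ for the outcome when $S$ reports $a$ and $N\setminus S$ reports $b$. For distinct $a,b\in D$, say that $S$ \emph{wins at} $(a,b)$ if $F_S(a,b)=a$. We use four facts. The first two are standard in arguments with option sets~\cite{BP}.

\begin{enumerate}
\item[(F1)] \emph{The function $d(a,F_S(a,b))$ is $1$-Lipschitz in $a$, and $d(b,F_S(a,b))$ is $1$-Lipschitz in $b$.} By Remark~\ref{rem:block}, the first is the distance from $a$ to the set $\{F_S(a',b):a'\in X\}$. The second is symmetric.

\item[(F2)] \emph{If $F(x)=y$, then replacing any reports by $y$ preserves the outcome.} An agent located at $y$ could obtain $y$ with its old report, so it must obtain $y$ by reporting honestly. Apply this to one agent at a time.

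\item[(F3)] \emph{Let $a,a',b\in D$ with $b\notin[a,a']$. Then $S$ wins at $(a,b)$ if and only if it wins at $(a',b)$. The analogous statement holds for the second coordinate.} By (F1), the function $z\mapsto d(z,F_S(z,b))/d(z,b)$ is continuous on $X\setminus\{b\}$. It takes values in $\{0,1\}$ on a dense subset, and hence everywhere. It is therefore constant on $[a,a']$.

\item[(F4)] \emph{Let $a\in D$ and $y\ne a$. If $S$ wins at $(a,b)$ for all $b\in D$ near $y$, then $F_S(a,y)\ne y$.} Letting $b\to y$ in (F1) gives $d(y,F_S(a,y))=d(y,a)>0$.
\end{enumerate}

\noindent\textbf{Part (a).}
Any two pairs $(a,b)\in D^2$ with $a>b$ can be turned into a common pair by raising first coordinates and lowering second coordinates. By (F3), a set $S$ wins at all such pairs or at none. Let $\W$ consist of the sets that win at all of them. Then $N\in\W$ and $\emptyset\notin\W$. Proposition~\ref{prop:two} gives $\Pr[S\in\W]=|S|/n$.

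We claim that $F(x)\ge\min_{i\in S}x_i$ for every $S\in\W$. Suppose instead that $y=F(x)<a<\min_{i\in S}x_i$ for some $a\in D$. By (F2), we can move $N\setminus S$ to $y$ without changing the outcome. Now move the members of $S$ to $a$, one at a time. When agent $i$ moves, the new outcome $y'$ satisfies
\[
|y'-a|\le a-y\qquad\text{and}\qquad|y'-x_i|\ge x_i-y,
\]
which forces $y'=y$. Hence $F_S(a,y)=y$, contrary to (F4). This proves the claim, which also shows that $\W$ is closed under taking supersets.

By the symmetric argument, $F(x)\le\max_{i\notin S}x_i$ for every $S\notin\W$. So the set $\{i:x_i\ge F(x)\}$ belongs to $\W$. Together with the claim, this gives $F(x)=\max_{S\in\W}\min_{i\in S}x_i$.

\medskip\noindent\textbf{Part (b).}
We first find three points of $X$ none of which lies on the segment joining the other two. If there were no such triple, then every finite set would lie on the segment joining two of its points at maximum distance, and so would embed isometrically in $\R$. Fix $a\ne b$. For finite sets containing $a$ and $b$, the embedding is unique once we require $a\mapsto0$ and $b\mapsto d(a,b)$. These embeddings would combine into an isometry from $X$ onto a connected subset of $\R$, contrary to assumption. The required property is given by strict triangle inequalities, so we can choose such a triple $u_1,u_2,u_3$ in $D$.

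Next we show that the moves allowed by (F3) connect all ordered pairs of distinct points of $D$. The argument is in the spirit of Eilenberg's criterion for a connected space to be orderable~\cite{Eil}.
\begin{itemize}
\item Suppose a pair has entries $a,b$, both different from $u_1$. We cannot have both $b\in[a,u_1]$ and $a\in[b,u_1]$, so one entry can be replaced by $u_1$.
\item Suppose a pair has entries $u_1$ and $b\ne u_2$. If $u_1\notin[b,u_2]$, replace $b$ by $u_2$. Otherwise $b\notin[u_1,u_2]$ and $u_2\notin[b,u_1]$, so we can replace $u_1$ by $u_2$ and then $b$ by $u_1$.
\item The two remaining pairs are joined by $(u_1,u_2)\to(u_3,u_2)\to(u_3,u_1)\to(u_2,u_1)$.
\end{itemize}

Let $E_i$ be the event that $\{i\}$ wins at $(u_1,u_2)$. By Proposition~\ref{prop:two}, it has probability $1/n$. On $E_i$, the set $\{i\}$ wins at every pair. Take any profile $x$ with $x_i\in D$, and let $y=F(x)$. By (F2), $F_{\{i\}}(x_i,y)=y$, so (F4) forces $y=x_i$. For arbitrary $x_i$, strategyproofness now gives $d(x_i,F(x))\le d(x_i,a)$ for all $a\in D$, and again $F(x)=x_i$.

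Thus agent $i$ is a dictator on $E_i$. The events $E_1,\dots,E_n$ are consequently disjoint, and their probabilities sum to $1$. The mechanism is Random Dictator.
\end{proof}

\end{document}
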